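\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ov}{\overline}
\newcommand{\MF}{\mathsf{MeanFlow}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\ViT}{\mathsf{ViT}}
\newcommand{\LN}{\mathsf{LN}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{High-Order Mean Flow with Polynomially Many Steps:\\ Constant Depth and Almost Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Chen, Song and Zhang proved that second-order $\MF$ sampling with a Vision Transformer backbone is in uniform $\TC$ when the number of steps $T$ is constant. We show that, for bounded weights, $T$ may be any polynomial. For every fixed order and every schedule, threshold circuits of constant depth and polynomial size compute the sample to error $1/\poly(n)$. This holds for widths up to $2^{(\log n)^{1-\eta}}$, and the circuits are $\mathsf{DLOGTIME}$-uniform for polylogarithmic width. Earlier $\TC$ bounds for many-step samplers required a constant margin. The result extends to transformers of polynomial depth with residual branches scaled by the inverse depth. Asking for error $2^{-n}$, or allowing polynomially large weights, makes the problem $\NC$-hard. For stable samplers on $n\times n$ images, we also reduce the running time from $Tn^{2+o(1)}$ to $(n^2+T)n^{o(1)}$.
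\end{abstract}

\section{Introduction}

Flow matching~\cite{lcb23} generates data by integrating a learned velocity field. $\MF$~\cite{gdb25} learns the average of this field over a time interval, and Cao, Chen, Song and Zhang~\cite{ccsz25} added a second network for the average acceleration. They proved two complexity theorems for the resulting sampler with Vision Transformer (ViT) backbones. Their Theorem~4.11 puts it in uniform $\TC$ when $T=O(1)$. Their Theorem~5.8 approximates a pass over an $n\times n$ image to error $1/\poly(n)$ in time $n^{2+o(1)}$. For $T$ steps, these methods cost depth $O(T)$ and time $Tn^{2+o(1)}$.

Zhang et al.~\cite{zgg26} recently removed the dependence on $T$ at constant accuracy. They show that a language decided with constant margin by a bounded Lipschitz flow with a $\TC$ backbone is in non-uniform $\TC$. Constant accuracy is coarse here. With $N$ tokens and bounded logits, each attention weight is $O(1/N)$, so the effect of one token on another lies below the margin. Their method is Picard iteration, which needs on the order of $\log n/\log\log n$ rounds to reach error $1/\poly(n)$, even for $z'=z$. This leaves a question open:
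\begin{quote}
\textit{At inverse-polynomial accuracy, must the depth and the running time of $\MF$ sampling grow with the number of steps?}
\end{quote}
Our results are the following.
\begin{itemize}
\item {\bf Expressivity (Theorem~\ref{thm:main}, Corollary~\ref{cor:deep}).} With bounded weights and width up to $2^{(\log n)^{1-\eta}}$, a sampler with $T=\poly(n)$ steps is in $\TC$ to error $1/\poly(n)$. The circuits are uniform for polylogarithmic width. The same holds for depth-scaled transformers with $\poly(n)$ different layers.
\item {\bf Hardness (Theorem~\ref{thm:hard}).} For $T=O(1)$, the theorem of~\cite{ccsz25} allows polynomial precision, large weights and width $n$. For growing $T$, neither of the first two is possible unless $\TC=\NC$. The third would give threshold circuits of sublogarithmic depth for all of logspace.
\item {\bf Provably Efficient Criteria (Theorem~\ref{thm:time}).} A stable sampler can be reproduced with $2^{O(\sqrt{\log n})}$ network evaluations. Hence up to $n^2$ steps fit in time $n^{2+o(1)}$.
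\end{itemize}

{\bf Roadmap.} Section~\ref{sec:pre} defines the model. Sections~\ref{sec:circ} and~\ref{sec:eff} state the results on depth and time. Section~\ref{sec:disc} discusses them and Section~\ref{sec:conc} concludes. Related work and proofs are in the appendix.

\section{Preliminary}\label{sec:pre}

This section fixes notation and defines the sampler.

\subsection{Notation}
Logarithms have base $2$, and $n$ is sufficiently large. For $x,y\in\C^D$, put $\langle x,y\rangle:=\frac1D\sum_jx_jy_j$ and $|x|:=(\frac1D\sum_j|x_j|^2)^{1/2}$. A matrix $Z$ of tokens has rows $Z_a$ and norm $\|Z\|:=\max_a|Z_a|$. Products of spaces carry the maximum norm. We write $\|\cdot\|_{\rm op}$ for the spectral norm. Circuit inputs are rationals with $\poly(n)$ bits, and ``uniform'' means $\mathsf{DLOGTIME}$-uniform.

\subsection{High-Order $\MF$ Formulation}

\begin{definition}[ViT]\label{def:vit}
Let $D:=d+2$. For $x\in\R^D$, let $x^\circ$ be $x$ minus the mean of its entries, and let $\LN(x):=x^\circ/\sqrt{\delta+\langle x^\circ,x^\circ\rangle}$. Given $X\in\R^{N\times D}$, write $x_a:=\LN(X_a)$. An attention sublayer and an MLP sublayer add to $X_a$ the respective \emph{branches}
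\[
\frac{\sum_be^{\langle x_aW,x_b\rangle}x_bW_V}{\sum_be^{\langle x_aW,x_b\rangle}}
\qquad\text{and}\qquad x_aW_M+w_0,
\]
where $W=W_QW_K^\top$. The map $\ViT(Z,r,t)$ appends $(\gamma r,\gamma t)$ to each row of $Z\in\R^{N\times d}$, applies $m$ attention--MLP pairs, and returns the first $d$ columns. Here $\gamma\in[0,1]$ is a weight. For $R\ge2$, the ViT is \emph{$R$-bounded} if $\|W\|_{\rm op}$, $\|W_V\|_{\rm op}$, $\|W_M\|_{\rm op}$, $|w_0|$ and $1/\delta$ are at most $R$ throughout.
\end{definition}

\begin{definition}[Order-$k$ sampling]\label{def:samp}
Given $Z_0\in\R^{N\times d}$ and a schedule $1\ge t_0>\dots>t_T\ge0$, put $h_i:=t_i-t_{i+1}$ and
\[
Z_{i+1}:=Z_i+\sum_{j=1}^k\frac{(-h_i)^j}{j!}\,\ViT_j(Z_i,t_{i+1},t_i).
\]
\end{definition}

The numbers $k$ and $m$ are constants. We write a step as $Z_{i+1}=Z_i+h_iF(Z_i,t_{i+1},t_i)$, where $F:=-\sum_j\frac{(r-t)^{j-1}}{j!}\ViT_j$. Separating the skip connections gives
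\begin{equation}\label{eq:split}
F(Z,r,t)=\lambda(r,t)Z+F^\circ(Z,r,t).
\end{equation}
Here $\lambda$ is a scalar polynomial, $\lambda_i:=\lambda(t_{i+1},t_i)$ satisfies $|\lambda_i|\le2$, and $F^\circ$ is a combination of branch outputs.

\begin{remark}
For $k=2$ and $\gamma=1$ this is the sampler of~\cite{ccsz25}, with two conventions. First, logits are divided by $D$, as in the result of Alman and Song~\cite{as23} used there. For fixed width, any other scaling is absorbed by $R$. Second, LayerNorm has the usual stabilizer $\delta>0$, as in~\cite{chi24}. In~\cite{ccsz25}, $\delta=0$ and the error analysis assumes that LayerNorm is non-expansive. We do not assume this.
\end{remark}

\section{Circuit Complexity of High-Order $\MF$}\label{sec:circ}

We state a general tool, then the main theorem, and then its limits.

\subsection{Circuit Complexity of Fixed Points}

\begin{lemma}[Fixed points in $\TC$, informal version of Lemma~\ref{lem:fix}]\label{lem:fixinf}
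Let $G$ be a holomorphic map from the unit ball of a Banach space into the ball of radius $2^{-8}$. Suppose that, for each $l$, its values are approximated to error $2^{-l}$ by an explicit linear map of rank $2^{O((\log n)^{1-\eta}+l)}$. If uniform $\TC$ can evaluate $G$ to error $1/\poly(n)$, then it can find the fixed point of $G$ to error $1/\poly(n)$.
\end{lemma}

\subsection{Circuit Complexity of Sampling with Polynomially Many Steps}

\begin{theorem}[Sampling with $\poly(n)$ steps belongs to $\TC$]\label{thm:main}
Fix constants $k,m,R,c$ and a rational $\eta\in(0,1/2]$. Let $N,T\le\poly(n)$. The input consists of $Z_0$ with $\|Z_0\|\le\polylog(n)$, an arbitrary schedule, and the weights of $k$ $R$-bounded ViTs. In each case below, a threshold circuit of size $\poly(n)$ and depth $O(1)$ outputs $\widehat Z$ with $\|\widehat Z-Z_T\|\le n^{-c}$.
\begin{itemize}
\item {\bf Part 1.} $d\le\polylog(n)$. The circuits are uniform.
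\item {\bf Part 2.} $d\le2^{(\log n)^{1-\eta}}$. The circuits are uniform apart from an advice string that does not depend on the input.
\end{itemize}
\end{theorem}

Part~1 covers every fixed network, and also the width $O(\log n)$ used in Section~5 of~\cite{ccsz25}. Gaussian noise meets the bound on $Z_0$ with high probability. The proof also applies to deep networks with untied weights.

\begin{corollary}[Depth-scaled transformers belong to $\TC$]\label{cor:deep}
Let $X_{i+1}:=X_i+h_iB_i(X_i)$ for $i<T\le\poly(n)$, where $h_i>0$ and $\sum_ih_i\le1$. Let each $B_i$ be an $R$-bounded attention or MLP branch, with its own weights and a common $\delta$. Then both parts of Theorem~\ref{thm:main} hold for $X_T$.
\end{corollary}

\subsection{Hardness Beyond These Conditions}

\begin{theorem}[Accuracy, weights and width]\label{thm:hard}
The following hold already for $N=m=1$ and $T\le n$. Hardness is under uniform $\TC$ reductions.
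\begin{itemize}
\item {\bf Part 1.} For one fixed second-order model with $d=5$, computing $Z_T$ to error $2^{-n}$ is $\NC$-hard.
\item {\bf Part 2.} For $k=2$, $d=5$ and $R=O(n^2)$, computing $Z_T$ to error $n^{-2}$ is $\NC$-hard.
\item {\bf Part 3.} If the conclusion of Theorem~\ref{thm:main} holds for all $d\le n$, then every logspace language has threshold circuits of polynomial size and depth $O(\log n/\log\log n)$.
\end{itemize}
\end{theorem}

\section{Provably Efficient Criteria}\label{sec:eff}

In this section $N=n^2$, $T\le\poly(n)$, and input numbers have $\polylog(n)$ bits. We allow $R,\|Z_0\|\le\polylog(n)$.

\subsection{Step Compression}

Let $L$ be the largest Lipschitz constant of $F(\cdot,r,t)$ on real states, over $r,t\in[0,1]$. Call the sampler \emph{stable} if $\prod_i(1+Lh_i)\le\poly(n)$. This holds for every schedule when $L=O(\log n)$. Lemma~\ref{lem:reg} gives $L\le\polylog(n)$, so it also holds whenever $T=O(\log n/\log\log n)$.

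\begin{lemma}[Step compression]\label{lem:comp}
For a stable sampler and any constant $c$, one can compute $Z_T$ to error $n^{-c}$ from $2^{O(\sqrt{\log n})}$ evaluations of $F$. These are made at real points of norm $\polylog(n)$, to error $1/\poly(n)$. The remaining work takes time $(Nd+T)2^{O(\sqrt{\log n})}$.
\end{lemma}

\subsection{Almost Quadratic Time for All Steps Together}

\begin{theorem}[Almost quadratic time sampling]\label{thm:time}
Suppose that the sampler is stable, $d=O(\log n)$, and all attention logits have absolute value $o(\log n)$, uniformly over real inputs. Then, for any constant $c$, a deterministic algorithm computes $Z_T$ to error $n^{-c}$ in time $(n^2+T)n^{o(1)}$.
\end{theorem}

The logit condition holds if queries and keys always have entries $o(\sqrt{\log n})$, which is the criterion of~\cite{ccsz25}. It also holds if $\|W\|_{\rm op}=o(\log n)$.

\section{Discussion}\label{sec:disc}

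{\bf Why Do the Steps Collapse?} Tokens interact only through the functions $q\mapsto\frac1N\sum_be^{\langle q,x_b\rangle}(1,x_b)$, which we call fields. The history of the fields is a fixed point of a holomorphic map, and a Newton method of order $(\log n)^\eta$ finds it in $O(1)$ rounds. The difficulty is size. An accurate history has polynomially many coordinates, so expanding one round naively gives superpolynomially many terms. However, a coordinate with a long name has a small value. Every term that matters can therefore be named with $O(\log n)$ bits in total.

{\bf Implications for Expressivity.} A language that these samplers decide with margin $1/\poly(n)$ is in $\TC$. Unless $\NC\subseteq\TC$, no choice of order, schedule or polynomial step count lets them solve an $\NC$-hard problem with that margin. An implementation with error $\epsilon$ per step ends within $O(T\epsilon)$ of $Z_T$, so this also applies at sufficiently large logarithmic precision.

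{\bf Limitations.} The constants are large, and we make no claim of practical speed. We have not removed the advice in Part~2 of Theorem~\ref{thm:main}. Part~3 of Theorem~\ref{thm:hard} is only a barrier: to our knowledge, its conclusion is neither proved nor refuted.

\section{Conclusion}\label{sec:conc}

For bounded weights and moderate width, polynomially many $\MF$ steps have constant circuit depth at inverse-polynomial accuracy. Under stability and the small-logit criterion, the number of steps enters the running time only additively. Widths between $2^{(\log n)^{1-\eta}}$ and $n^{\Omega(1)}$ remain open.

\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

{\bf Roadmap.} Section~\ref{app:rel} reviews related work. Section~\ref{app:pre} collects analytic facts. Sections~\ref{app:circ} and~\ref{app:eff} prove the results of Sections~\ref{sec:circ} and~\ref{sec:eff}.

\section{Related Work}\label{app:rel}

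{\bf Circuit Complexity.} Constant-depth transformers are in uniform $\TC$~\cite{ms23}, even to error $2^{-\poly(n)}$~\cite{chi24}. With logarithmically many unscaled layers, they solve problems believed to lie outside $\TC$~\cite{ms25}. Liu~\cite{liu25} bounds diffusion models with exact scores by $\TC$, at a constant probability gap. Besides~\cite{ccsz25}, the closest result is Theorem~1 of Zhang et al.~\cite{zgg26}. It allows any bounded Lipschitz $\TC$ backbone, at constant margin and on a uniform time grid. We use the structure of the ViT to obtain inverse-polynomial error, arbitrary schedules and, in Part~1, uniformity.

{\bf Fast Sampling and Attention.} Picard iteration was used for parallel sampling in~\cite{sbe23}. Gatmiry, Chen and Salim~\cite{gcs26} obtain high-accuracy diffusion samplers from low-degree approximations of the continuous flow. Lemma~\ref{lem:comp} instead reproduces a given discrete sampler. The attention algorithms of~\cite{as23,ghs25,hc26} concern a single layer.

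{\bf Sources of the Techniques.} Inverting power series in $\TC$ is Je\v r\'abek's approach to roots of constant-degree polynomials~\cite{jer12}. Truncation by total level is the idea of sparse grids~\cite{smo63}, and recursion with large branching and constant depth goes back to Nepomnja\v s\v ci\u\i~\cite{nep70}. We also use the mean-field view of attention (see~\cite{sabp22}), Adleman's way of fixing random bits~\cite{adl78}, and Butcher's tree expansions~\cite{but63}.

\section{Preliminary}\label{app:pre}

\subsection{Arithmetic and Derivatives}

We call a quantity \emph{computable} if, for every constant $c$, a uniform $\TC$ family approximates it to error $n^{-c}$. It may depend on the input and on an index of $O(\log n)$ bits, since all indices can be handled in parallel.

\begin{fact}[\cite{hab02,jer12,chi24}]\label{fact:arith}
Uniform $\TC$ is closed under composition. It contains iterated addition, iterated multiplication and division of Gaussian rationals, and comparison of rationals. It approximates positive real square roots to relative error $2^{-\poly(n)}$.
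\end{fact}

By Taylor series, $e^s$ is then computable for bounded complex $s$. So is $s^{-1/2}$ when $\operatorname{Re}s=\Omega(1)$ and $|\operatorname{Im}s|\le\frac12\operatorname{Re}s$.

\begin{fact}[Derivatives]\label{fact:cauchy}
Let $g$ be a holomorphic map between complex Banach spaces, bounded by $V$ on the open ball of radius $\rho$ about $x$. Let $A_p:=\mathrm D^pg(x)/p!$ and $\|v_1\|,\dots,\|v_p\|\le1$.
\begin{itemize}
\item {\bf Part 1.} $\|A_1\|\le V/\rho$ and $\|A_p[v_1,\dots,v_p]\|\le V(e/\rho)^p$.
\item {\bf Part 2.} Writing $[\zeta^p]$ for a Taylor coefficient,
\[
A_p[v_1,\dots,v_p]=\frac1{2^pp!}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\,[\zeta^p]\,g\Big(x+\zeta\sum_js_jv_j\Big).
\]
\item {\bf Part 3.} Let $P>p\ge1$. Take $\epsilon$-accurate values of $g$ at the points $x+\frac{\rho\omega}{2p}\sum_js_jv_j$, where $s\in\{\pm1\}^p$ and $\omega^P=1$. An explicit linear combination of them equals $A_p[v_1,\dots,v_p]$ up to error $(2e/\rho)^p(\epsilon+2^{1-P}V)$.
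\end{itemize}
\end{fact}
\begin{proof}
For Part~1, apply Cauchy's estimate to $g(x+\sum_j\zeta_jv_j)$ on the polydisc of radius $\rho/p$, and use $p^p/p!\le e^p$. Part~2 is the polarization identity. In Part~3, the function of $\omega$ is bounded by $V$ on $|\omega|<2$. The discrete Fourier transform thus gives its $p$-th coefficient up to $\epsilon+2^{1-P}V$. Rescaling and Part~2 multiply this error by $(2p/\rho)^p/p!$.
\end{proof}

\subsection{Regularity of ViT}

A map is \emph{$K$-regular} on a convex set $\Omega$ if it is holomorphic and $K$-Lipschitz on the complex $1/K$-neighborhood of $\Omega$, where $K\ge1$. We use two rules. A holomorphic map bounded by $V\ge1$ on the $\rho$-neighborhood, $\rho\le1$, is $(2V/\rho)$-regular by Fact~\ref{fact:cauchy}. A composition of two $K$-regular maps is $K^2$-regular, provided the first maps its set into that of the second.

\begin{lemma}[Regularity of the network]\label{lem:reg}
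For some $K=R^{O(1)}$, independent of $N$ and $d$, the map $F^\circ$ is $K$-regular on $\R^{N\times d}\times[0,1]^2$ and bounded by $K$ on the $1/K$-neighborhood. All normalized tokens there satisfy $|x_a|\le2$.
\end{lemma}
\begin{proof}
Let $x$ be real and $s_0:=\delta+|x^\circ|^2$. A complex perturbation of norm below $1/(8R)\le\sqrt{s_0}/8$ changes the radicand in $\LN$ by at most $s_0(\frac14+\frac1{64})$. The numerator stays below $\frac98\sqrt{s_0}$. So $\LN$ is holomorphic and bounded by $2$ on this neighborhood. It maps real points into the real unit ball.

Now perturb real tokens with $|x_a|\le1$ by less than $1/(12R)$. Each logit moves by at most $1/4$, so each exponential is multiplied by a factor within $0.3$ of $1$. The attention denominator keeps at least $0.7$ of its modulus, and the branch is bounded by $4R$. The MLP branch is bounded by $3R$. Apply the two rules a constant number of times. Boundedness follows because $F^\circ$ is a combination of branch outputs with bounded coefficients.
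\end{proof}

By \eqref{eq:split}, step $i$ is therefore $(1+(K+2)h_i)$-Lipschitz on real states, and
\begin{equation}\label{eq:size}
\|Z_i\|\le e^2(\|Z_0\|+K).
\end{equation}

Next we separate the tokens from their interaction. Let $\mathcal H$ be the Banach space of bounded holomorphic maps $\varphi=(\varphi^0,\varphi^1)$ from $\{q\in\C^D:|q|<3R\}$ to $\C\times\C^D$, with the supremum norm. Put
\[
\kappa(x)(q):=e^{\langle q,x\rangle}(1,x).
\]
The \emph{field} of an attention sublayer is $\varphi:=\frac1N\sum_b\kappa(x_b)$. Its branch equals $\varphi^1(x_aW)W_V/\varphi^0(x_aW)$. A \emph{real field} is a convex combination of maps $\kappa(x)$ with $x$ real and $|x|\le1$.

Let $\Phi(Z,r,t)\in\mathcal H^{km}$ list the fields of all attention sublayers in order of evaluation. Once a list $\varphi$ of fields is prescribed, a single token $z$ can be run through the networks alone. Let $\xi_j(z,\varphi,r,t)$ be its normalized input to attention sublayer $j$. This depends only on the fields before $j$. Let $f(z,\varphi,r,t)$ be the resulting row of $F^\circ$. Then
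\begin{equation}\label{eq:dec}
F^\circ(Z,r,t)_a=f\big(Z_a,\Phi(Z,r,t),r,t\big).
\end{equation}

\begin{lemma}[Regularity of the fields]\label{lem:field}
Let $R=O(1)$. For some constant $K$, the map $\Phi$ is $K$-regular on $\R^{N\times d}\times[0,1]^2$. The maps $f$ and $\kappa\circ\xi_j$ are $K$-regular on the set where $z$ and all fields are real and $r,t\in[0,1]$. All these maps are bounded by $K$ on the corresponding neighborhoods.
\end{lemma}
\begin{proof}
The map $\kappa$ is holomorphic and bounded by $3e^{9R}$ on $|x|<3$. The evaluation $(x,\varphi)\mapsto\varphi(xW)$ is holomorphic and bounded for $|x|<3$ and bounded $\varphi$. For a real field and real $|x|\le1$, we have $\varphi^0(xW)\ge e^{-R}$. Hence $|\varphi^0(xW)|\ge e^{-R}/2$ on a neighborhood of constant radius, where the branch is holomorphic and bounded. Now compose as in Lemma~\ref{lem:reg}.
\end{proof}

A subscript $i$ on $\Phi$, $f$ or $\xi$ means $(r,t)=(t_{i+1},t_i)$. On these neighborhoods, exponents are bounded, denominators are bounded away from zero, and radicands satisfy $|\operatorname{Im}s|\le\frac12\operatorname{Re}s$. So the networks are computable there. So are $f$ and $\xi_j$, whenever the values of the prescribed fields are.

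\section{Circuit Complexity of High-Order $\MF$}\label{app:circ}

Throughout this section, $M:=\lceil(\log n)^\eta\rceil$ and $\Lambda:=\lceil(\log n)^{1-\eta}\rceil$. Thus $M\le\Lambda$ and $M\Lambda=O(\log n)$.

\subsection{Circuit Complexity of Fixed Points}

\begin{definition}[Dictionary]\label{def:dict}
A dictionary for a complex Banach space $\X$ has, for each level $l\ge0$, a set of labels. These are bit strings of length $O(\Lambda+l)$. A label $\sigma$ of level $l$ carries a vector $e_\sigma$ of norm at most $1$ and a linear functional $\psi_\sigma$ of norm at most $2^{O(\Lambda+l)}$. Unused strings carry zero. Put
\[
\Delta_ly:=\sum_{\sigma\text{ of level }l}\psi_\sigma(y)e_\sigma,\qquad \|y\|_*:=\sup_l2^{l+1}\|\Delta_ly\|,
\]
with $\|y\|_*:=\infty$ unless $y=\sum_l\Delta_ly$. In particular $\|y\|\le\|y\|_*$. An \emph{explicit vector} is a combination of the $e_\sigma$ of level $O(\log n)$, given by its list of coefficients.
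\end{definition}

Statements about levels $O(\log n)$ are meant for every fixed implied constant. The space, the dictionary and the map below may all depend on the input of the circuit.

\begin{lemma}[Fixed points in $\TC$, formal version of Lemma~\ref{lem:fixinf}]\label{lem:fix}
Let $G$ be a holomorphic map from the open unit ball of $\X$ to $\X$. Suppose that:
\begin{itemize}
\item[(i)] $\|G(x)\|\le2^{-8}$ on the ball;
\item[(ii)] $\|G(x)\|_*\le2^{O(\Lambda)}$ on the ball;
\item[(iii)] $\psi_\sigma(G(x))$ is computable for explicit $x$ with $\|x\|\le3/4$ and $\sigma$ of level $O(\log n)$.
\end{itemize}
Then $G$ has a unique fixed point $x^*$. For every constant $c$, a uniform $\TC$ family outputs an explicit vector within $n^{-c}$ of $x^*$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:cauchy}, $G$ is $2^{-7}$-Lipschitz on the closed ball of radius $1/2$. With (i), this gives existence and uniqueness.

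Let $0\le p\le M$. Call a $p$-linear map $A:\X^p\to\X$ \emph{good} if
\[
\|A[v_1,\dots,v_p]\|_*\le2^{O(\Lambda)}\prod_j\|v_j\|
\]
and its \emph{entries} $\psi_\sigma(A[e_{\sigma_1},\dots,e_{\sigma_p}])$ are computable when the levels sum to $O(\log n)$. The case $p=0$ defines good vectors. For an indexed family of maps, the constants and circuits must be common to the family.

A good vector $y$ has computable explicit approximations. Indeed, keeping the levels up to $H$, with error $\epsilon$ in each coefficient, gives error $2^{O(\Lambda)-H}+2^{O(\Lambda+H)}\epsilon$. So it suffices to find a good vector within $n^{-\omega(1)}$ of $x^*$. All objects below are exact. Only their entries are approximated.

{\bf Step 1: Derivatives.} Let $y$ be good with $\|y\|\le1/4$. We claim that $A_p:=\mathrm D^pG(y)/p!$ is good for $p\le M$. Apply Part~1 of Fact~\ref{fact:cauchy}, with $\rho=1/2$, to $2^{l+1}\Delta_lG$ and to $G-\sum_{l\le H}\Delta_lG$. The latter tends uniformly to zero as $H\to\infty$. This gives the norm bound, with constant $2^{O(\Lambda)}(2e)^p=2^{O(\Lambda)}$.

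For the entries, apply Part~3 to $\psi_\sigma\circ G$ with $P=O(\log n)$. The evaluation points have norm at most $1/2$. We may replace them by explicit approximations, because $\psi_\sigma\circ G$ is $\poly(n)$-Lipschitz on the ball of radius $3/4$. Then (iii) applies. For $p=0$, a single such evaluation suffices.

{\bf Step 2: Trees.} Compose good maps along a rooted tree with $O(M)$ nodes, leaving at most one input open. We claim that the entries of the composite are computable.

Insert $\sum_l\Delta_l$ on every internal edge. Consider the term in which each edge $u$ has level $l_u$. By induction from the leaves, its contribution to the entry is at most
\[
\|\psi_\sigma\|\,2^{O(M\Lambda)}\prod_u2^{-l_u}\le\poly(n)\,2^{-\sum_ul_u}.
\]
The expansion thus converges absolutely. Since $\sum_l2^{-l/2}<4$, the terms with $\sum_ul_u>H$ total at most $\poly(n)2^{-H/2}4^{O(M)}$. So we may drop them for a suitable $H=O(\log n)$.

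Now expand each remaining $\Delta_{l_u}$ into its labels. An assignment of levels and labels to all edges takes $O(M\Lambda+H)=O(\log n)$ bits, so the circuit can enumerate the assignments. Each contributes a product of one entry per node. An entry whose output label has level $l$ is at most $2^{O(\Lambda+l)}$, and the product of these bounds is $\poly(n)$. Hence a small error $\epsilon$ in each entry changes the sum by $\poly(n)\epsilon$. Fact~\ref{fact:arith} proves the claim.

{\bf Step 3: The resolvent.} Let $J:=A_1$. Then $\|J\|\le2^{-7}$, so
\[
\|J^pv\|_*\le2^{O(\Lambda)}2^{-7(p-1)}\|v\|\qquad(p\ge1).
\]
A power with exponent at most $M^{j+1}$ is a product of at most $M$ powers with exponents at most $M^j$. Applying Step~2 to paths $\lceil2/\eta\rceil$ times shows that all $J^p$ with $1\le p\le\log^2n$ are good. The higher powers together contribute $n^{-\omega(1)}$ to an entry. Hence $Q:=\sum_{p\ge1}J^p$ is good. Put $S:=(I-J)^{-1}=I+Q$. By Step~2, $SA=A+QA$ is good whenever $A$ is.

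{\bf Step 4: A Newton step of order $M$.} Let $y$ be good with $\|y-x^*\|\le\epsilon$, where $0<\epsilon\le2^{-8}$. Then $\|y\|\le1/4$. The vector $v:=G(y)-y$ is good, and $\|v\|\le2\epsilon$. For $|\zeta|<1/(16\epsilon)$ we have $\|(\zeta-1)v\|\le1/4$. So
\[
w\mapsto G(w)+(\zeta-1)v
\]
is a contraction of the closed ball of radius $1/2$. Its fixed point $w(\zeta)=\sum_pw_p\zeta^p$ is holomorphic, being a uniform limit of iterates. We have $w(0)=y$ and $w(1)=x^*$, and Cauchy's estimate gives $\|w_p\|\le\frac12(16\epsilon)^p$. Thus $y':=y+w_1+\dots+w_M$ satisfies
\[
\|y'-x^*\|\le(16\epsilon)^{M+1}\le\epsilon^{M/2},
\]
where the first step sums the geometric tail and the second uses $16\epsilon\le\sqrt\epsilon$.

Comparing coefficients in the fixed-point equation gives $w_1=Sv$ and
\[
w_p=\sum_{j=2}^p\ \sum_{\substack{p_1+\dots+p_j=p\\ p_1,\dots,p_j\ge1}}SA_j[w_{p_1},\dots,w_{p_j}]\qquad(2\le p\le M).
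\]
There are fewer than $2^M$ terms, and their arguments have norm at most $1$. So $\|w_p\|_*\le2^{O(\Lambda)}$. Unfolding the recursion writes $w_p$ as a sum over at most $16^M$ plane trees with fewer than $2M$ nodes. Their leaves carry $Sv$ and their other nodes carry maps $SA_j$. By Steps 1--3, $y'$ is good.

Start from $y=0$ and $\epsilon=2^{-8}$, and repeat Step~4 $\lceil2/\eta\rceil$ times. The result is a good vector within $2^{-\Omega(\log^2n)}$ of $x^*$. Steps~1 and~2 were nested only a constant number of times, so the depth is constant and the size is polynomial.
\end{proof}

We build dictionaries from linear maps $P_l$, each given as a sum of rank-one maps with labels and norms as in Definition~\ref{def:dict}. We take $\Delta_l:=P_l-P_{l-1}$, where $P_{-1}:=0$. Given (i), condition (ii) then follows from
\begin{equation}\label{eq:approx}
\|G(x)-P_lG(x)\|\le2^{O(\Lambda)-l}\qquad\text{for all }l.
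\end{equation}

\subsection{Systems with Few Tokens}

A \emph{segment} is an interval $\mathcal I=\{i_0,\dots,i_1\}\subseteq\{0,\dots,T-1\}$. Its \emph{length} is $t_{i_0}-t_{i_1}$. At level $l$, split $\mathcal I$ into at most $2^{l+1}+1$ classes according to $\lfloor2^l(t_i+t_{i+1})\rfloor$. Let $\pi_l(i)$ be the least index in the class of $i$. Since the schedule is monotone, $j=\pi_l(i)$ satisfies
\begin{equation}\label{eq:class}
|t_i-t_j|+|t_{i+1}-t_{j+1}|<2^{-l}.
\end{equation}

\begin{lemma}[Few tokens]\label{lem:few}
Let $pd\le2^{O(\Lambda)}$ and let $K'\ge1$ be a constant. Let each $g_i$ be a holomorphic map from the open unit ball of $\C^{p\times d}$ to $\C^{p\times d}$ that is bounded by $K'$ and computable. If $\mathcal I$ has length at most $2^{-8}/K'$, then the solution $(u_i)_{i\in\mathcal I}$ of $u_{i_0}=0$, $u_{i+1}=u_i+h_ig_i(u_i)$ is computable.
\end{lemma}
\begin{proof}
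On $\X:=(\C^{p\times d})^{\mathcal I}$, put $G(u)_i:=\sum_{i_0\le j<i}h_jg_j(u_j)$. The solution is the fixed point of $G$, and (i) holds. Let $(P_lu)_i:=u_{\pi_l(i)}$. This map has one rank-one term for each class and coordinate, and its functionals have norm $\sqrt d$. The bound $\|G(u)_i-G(u)_j\|\le K'|t_i-t_j|$ and \eqref{eq:class} give \eqref{eq:approx}. Condition (iii) follows from Fact~\ref{fact:arith}. Apply Lemma~\ref{lem:fix}.
\end{proof}

\subsection{Sampling with Polynomially Many Steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $R$ and the constant $K$ of Lemmas~\ref{lem:reg} and~\ref{lem:field} to be integers. It suffices to compute $Z_{i_1}$ from a rational $Z_{i_0}$ of norm $\polylog(n)$, on segments of length at most a small constant $\theta$. To see this, group the indices by $\lfloor t_i/\theta\rfloor$. Process the $O(1)$ groups in order, and execute the last step of each group directly. By Lemma~\ref{lem:reg}, later steps amplify an error by at most $e^{K+2}$. By \eqref{eq:size}, the states keep norm $\polylog(n)$.

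Fix such a segment. Define the real base states and their fields by
\[
\ov Z_i:=Z_{i_0}\prod_{i_0\le j<i}(1+h_j\lambda_j),\qquad\ov\varphi_i:=\Phi_i(\ov Z_i).
\]
The states and the values of the fields are computable for all $i$ in parallel. Also $\|\ov Z_i-\ov Z_j\|\le\polylog(n)|t_i-t_j|$.

{\bf Part 1: Polylogarithmic width.} Take $\eta=1/2$, $\rho:=1/(2K)$, $K':=2+K/\rho$ and $\theta:=2^{-8}/(KK')$. Let $\X:=(\mathcal H^{km})^{\mathcal I}$. For $\chi$ in its open unit ball, define $U_i(\chi)\in\C^{N\times d}$ by $U_{i_0}=0$ and
\begin{equation}\label{eq:inner}
U_{i+1,a}=U_{i,a}+h_i\Big(\lambda_iU_{i,a}+\rho^{-1}f_i\big(\ov Z_{i,a}+\rho U_{i,a},\ \ov\varphi_i+\rho\chi_i\big)\Big).
\end{equation}
By Lemma~\ref{lem:field}, the bracket is at most $K'$ while $|U_{i,a}|<1$. By induction, $U$ is well defined and holomorphic, and $\|U_i-U_j\|\le K'|t_i-t_j|\le K'\theta$. The rows in \eqref{eq:inner} do not interact. So, for explicit $\chi$ in the dictionary below, Lemma~\ref{lem:few} computes all rows in parallel.

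Put
\[
G(\chi)_i:=\rho^{-1}\big(\Phi_i(\ov Z_i+\rho U_i(\chi))-\ov\varphi_i\big).
\]
At a fixed point, $\ov\varphi_i+\rho\chi_i$ is the true list of fields of $\ov Z_i+\rho U_i$. Then \eqref{eq:split}, \eqref{eq:dec} and \eqref{eq:inner} give $Z_i=\ov Z_i+\rho U_i$. By Fact~\ref{fact:cauchy}, $U$ is $O(1)$-Lipschitz on the ball of radius $1/2$. It therefore remains to check the conditions of Lemma~\ref{lem:fix}.

\emph{Condition (i).} Since $\Phi$ is $K$-Lipschitz, $\|G(\chi)\|\le KK'\theta=2^{-8}$.

\emph{The dictionary.} Let $g_l:=\lceil4(\Lambda+l)/\log\log n\rceil$. Let $(P_l\chi)_i$ consist of the Taylor terms of $\chi_{\pi_l(i)}$ of degree below $g_l$ in $q$. A rank-one term is named by a class, a sublayer, an output coordinate and a monomial. Since $D\le\polylog(n)$, we have $g_l\log D=O(\Lambda+l)$, so the name is short enough. By Cauchy's estimate on the unit polydisc, each coefficient functional has norm at most $\sqrt D$. Each monomial has norm at most $(3RD)^{g_l}=2^{O(\Lambda+l)}$, and we move this factor from the vector to the functional.

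\emph{Condition (ii).} The Lipschitz bounds on $\Phi$, $\ov Z$ and $U$, with \eqref{eq:class}, give
\[
\|G(\chi)_i-G(\chi)_{\pi_l(i)}\|\le\polylog(n)\,2^{-l}.
\]
Each component of $G(\chi)$ is $\rho^{-1}$ times a difference of averages of maps $\kappa(x)$ with $|x|\le2$. Truncating such a $\kappa(x)$ changes it by at most
\[
2\sum_{p\ge g_l}\frac{(6R)^p}{p!}\le2e^{6R}\Big(\frac{6eR}{g_l}\Big)^{g_l}\le2e^{6R}\,2^{-(\Lambda+l)},
\]
where the last step uses $g_l/(6eR)\ge(\log n)^{1/4}$. The two estimates give \eqref{eq:approx}.

\emph{Condition (iii).} Given explicit $\chi$, compute $U(\chi)$, and run the networks on $\ov Z_i+\rho U_i$ and on $\ov Z_i$. The coefficient of $q^\alpha$ in $\kappa(x)$ is $x^\alpha(1,x)/(\alpha!\,D^{\sum_j\alpha_j})$. Averaging it over the normalized tokens gives $\psi_\sigma(G(\chi))$. An error in $U$ is amplified by at most $K\|\psi_\sigma\|\le\poly(n)$.

{\bf Part 2: Larger width.} Take $\rho:=(12K)^{-km}/(2K)$, $K':=2+K/\rho$ and $\theta:=2^{-8}/K'$. We replace the uniform weights on the tokens by a vector $\nu\in\C^N$ with $\|\nu\|_1<12$. For $\|Z-\ov Z_i\|<\rho$, define $\Phi_i^\nu(Z):=\varphi$ one sublayer at a time by
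\[
\varphi_j:=\ov\varphi_{i,j}+\sum_b\nu_b\Big(\kappa\big(\xi_{i,j}(Z_b,\varphi)\big)-\kappa\big(\xi_{i,j}(\ov Z_{i,b},\ov\varphi_i)\big)\Big).
\]
Lemma~\ref{lem:field} and induction give $\|\varphi_j-\ov\varphi_{i,j}\|\le(12K)^j\rho<1/K$. So this map is well defined and holomorphic in $(Z,\nu)$. For $\nu^*:=(1/N,\dots,1/N)$, induction also gives $\Phi_i^{\nu^*}=\Phi_i$.

Define $U(\nu)$ by \eqref{eq:inner}, with $\Phi_i^\nu(\ov Z_i+\rho U_i)$ in place of $\ov\varphi_i+\rho\chi_i$. As before, $U$ is holomorphic and bounded by $1$, and $Z_i=\ov Z_i+\rho U_i(\nu^*)$. Fix a token $a$ and put $y(\nu):=U_{i_1,a}(\nu)$. If $\nu$ is supported on $O(\log n)$ tokens, then these tokens and $a$ form a closed system of dimension $O(d\log n)\le2^{O(\Lambda)}$. For such $\nu$, Lemma~\ref{lem:few} computes $y(\nu)$.

Let $A_p:=\mathrm D^py(0)/p!$. By Fact~\ref{fact:cauchy}, its norm on $\ell_1$ is at most $(e/12)^p\le4^{-p}$. Let $\mathbf 1_b$ denote a coordinate vector. By multilinearity,
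\[
y(\nu^*)=\sum_{p\ge0}\mathbb E\,A_p[\mathbf 1_{b_1},\dots,\mathbf 1_{b_p}],
\]
where $b_1,b_2,\dots$ are independent uniform tokens. We may truncate at $p=O(\log n)$. For a given tuple, Part~3 of Fact~\ref{fact:cauchy} computes the summand from $\poly(n)$ values of $y$, with error amplification at most $1$. These values are taken at vectors supported on $\{b_1,\dots,b_p\}$, so they are computable.

Replace the expectation by an average over $s$ independent tuples. Each coordinate of the truncated sum is at most $2\sqrt d$. By Hoeffding's inequality, it is off by more than $\epsilon$ with probability at most $4e^{-\Omega(s\epsilon^2/d)}$. Round the states between segments to $O(\log n)$ bits. A segment then has $2^{\poly(n)}$ possible inputs, a number independent of $s$. For $\epsilon=1/\poly(n)$ and a large enough $s=\poly(n)$, a union bound shows that one list of tuples works for all inputs, tokens and coordinates. This list is the advice.
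\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Set $t_i:=1-\sum_{j<i}h_j$ and $\lambda_i:=0$. There is a single field, $\Phi(X)=\frac1N\sum_b\kappa(\LN(X_b))$, and it does not involve the weights of $B_i$. Those enter only through $f_i$. The proof above used that each $f_i$ is regular, bounded and computable, and it never compared $f_i$ with $f_j$. So it applies unchanged.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\gamma=0$, $\delta=1$, $W=W_V=0$ and $w_0=0$. Let $C$ be a linear combination of $d\times d$ permutation matrices, and put $W_M:=(C-I)\oplus0$. If the entries of $z$ sum to zero, so do those of
\[
\ViT(z,r,t)=z+\frac{z(C-I)}{\sqrt{1+\|z\|_2^2/D}}=zC+O\big(\|C-I\|_{\rm op}\|z\|_2^3\big).
\]
In each construction below, a step is a linear map plus an error $O(\|z\|_2^3)$, and products of consecutive linear maps have norm $O(1)$. Suppose $\|Z_0\|_2=O(\epsilon)$ and $T\epsilon^2=o(1)$. By induction, $Z_T$ is then within $O(T\epsilon^3)$ of the linearized output.

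Let $P_1,P_2$ be permutation matrices generating $S_5$. Computing $P_w:=P_{w_0}\cdots P_{w_{T-1}}$ from $w\in\{1,2\}^T$ is $\NC$-hard~\cite{bar89}. Put $v:=(-2,-1,0,1,2)$, so that $vP_w$ determines $P_w$. Define
\[
B:=\tfrac12(P_2-2P_1+I),\qquad A:=P_1-I-B,\qquad\Pi(x):=I+xA+x^2B.
\]
Then $\Pi(1)=P_1$ and $\Pi(2)=P_2$. Give $\ViT_1$ the matrix $C=-sA$ and $\ViT_2$ the matrix $C=2s^2B$. The linearized step is $z\mapsto z\Pi(sh_i)$. Start from $Z_0:=\epsilon v$.

{\bf Part 1.} Take $s=1$, $\mu:=2^{-3T}$, $h_i:=\mu w_i$ and $\epsilon:=2^{-T}\mu^{2T}$. The linearized output is $\epsilon\,p(\mu)$, where $p(x):=v\,\Pi(xw_0)\cdots\Pi(xw_{T-1})$. The polynomial $2^Tp$ has integer coefficients and degree at most $2T$. Hence $p(\mu)/\epsilon$ is an integer vector, and it is congruent to $2^Tp(1)=2^TvP_w$ modulo $\mu^{-1}-1$. An $\epsilon^3$-approximation of $Z_T$ gives this vector up to $O(T\epsilon)$, and rounding gives it exactly. Since $\mu^{-1}-1>2^{T+2}$, its residue determines $vP_w$. Take $n=21T^2$.

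{\bf Part 2.} Take $n=T$, $s=2T$, $h_i:=w_i/s$ and $\epsilon:=1/T$. Then $TZ_T=vP_w+O(1/T)$, and rounding recovers $vP_w$.

{\bf Part 3.} Let $T:=\lfloor\log n/\log\log n\rfloor$, and let $\sigma_1,\dots,\sigma_T$ permute $\lfloor\sqrt n\rfloor$ points. Use the coordinates $(j,x,\pm)$ with $0\le j\le T$, so that $d\le n$. Let the permutation matrix $P$ send $(j-1,x,\pm)$ to $(j,\sigma_j(x),\pm)$, and $(T,x,\pm)$ to $(0,x,\pm)$. Take $k=1$, $C=-P$, $h_i=1/T$ and $\epsilon=1/n$. Then $R=2$.

Start with $\pm\epsilon$ at $(0,x,\pm)$ and zero elsewhere. In layer $T$, the linearized output $Z_0(I+P/T)^T$ is nonzero only at $\sigma_T\cdots\sigma_1(x)$. There it has modulus $\epsilon T^{-T}\ge n^{-2}$. So an approximation to error $n^{-4}$ composes $T$ permutations. A $T$-ary tree of such circuits composes polynomially many in depth $O(\log n/\log\log n)$. That problem is complete for logspace under first-order reductions~\cite{cm87,il95}.
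\end{proof}

\section{Provably Efficient Criteria}\label{app:eff}

\subsection{Step Compression}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $M:=\lceil\sqrt{\log n}\rceil$. Group the indices by $\lfloor2^Mt_i\rfloor$ into at most $2^M+1$ segments, and execute the last step of each directly. By stability, errors grow by at most a factor $\poly(n)$. So it suffices to compute $Z_{i_1}$ from $Z_{i_0}$ on one segment, to any given inverse-polynomial error.

{\bf Step 1: Truncation.} Put $o:=(Z_{i_0},t_{i_0},t_{i_0})$ and $s_i:=t_i-t_{i_0}$. By Lemma~\ref{lem:reg} and \eqref{eq:size}, $F$ is holomorphic and bounded by $\Gamma$ within distance $1/\Gamma$ of $o$, for some $1\le\Gamma\le\polylog(n)$. Define $Y_{i_0}:=0$ and
\[
Y_{i+1}(\zeta):=Y_i(\zeta)+\zeta h_iF\big(o+(Y_i(\zeta),\zeta s_{i+1},\zeta s_i)\big)\qquad(i_0\le i<i_1).
\]
Then $Z_i=Z_{i_0}+Y_i(1)$. For $|\zeta|\le2^{M/2}$, induction gives $\|Y_i(\zeta)\|\le\Gamma2^{-M/2}<1/\Gamma$, and the two time shifts obey the same bound. So the coefficient of $\zeta^p$ has norm at most $2^{-pM/2}$. We may therefore truncate at some order $P=O(M)$.

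{\bf Step 2: Separating the schedule from the network.} Consider plane trees built from two special leaves $\mathsf r,\mathsf t$ by the operation $\tau=[\tau_1,\dots,\tau_p]$, where $p\ge0$. Let $|\tau|$ be the number of nodes. Put $E_{\mathsf r}:=(0,1,0)$, $E_{\mathsf t}:=(0,0,1)$, $c_{\mathsf r}(i):=s_{i+1}$ and $c_{\mathsf t}(i):=s_i$. For $\tau=[\tau_1,\dots,\tau_p]$, put
\[
E_\tau:=\Big(\tfrac1{p!}\mathrm D^pF(o)[E_{\tau_1},\dots,E_{\tau_p}],0,0\Big),\qquad
c_\tau(i):=\sum_{i_0\le j<i}h_j\prod_{u=1}^pc_{\tau_u}(j).
\]
Taylor expansion and induction on $i$ give the identity of power series
\[
(Y_i(\zeta),\zeta s_{i+1},\zeta s_i)=\sum_\tau\zeta^{|\tau|}c_\tau(i)E_\tau.
\]
There are $2^{O(M)}$ trees with $|\tau|\le P$. We have $|c_\tau(i)|\le1$, and prefix sums compute all these numbers in time $|\mathcal I|\,2^{O(M)}$.

{\bf Step 3: Derivatives from real evaluations.} We compute the $E_\tau$ from the leaves up. Let $\beta_\tau$ be the product of $\Gamma(e\Gamma)^p$ over the non-special nodes, where $p$ is the number of children. Fact~\ref{fact:cauchy} gives $\|E_\tau\|\le\beta_\tau\le(e\Gamma)^{2P}=n^{o(1)}$. Suppose each multilinear evaluation has error $\epsilon'$. By induction, $E_\tau$ then has error at most $\beta_\tau((1+\epsilon')^{|\tau|}-1)$.

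Rescale the arguments to norm at most $1$, which costs a factor $n^{o(1)}$ in the error. Part~2 of Fact~\ref{fact:cauchy} reduces one evaluation to $2^p$ coefficients $[x^p]F(o+xv)$, with $v$ real and $\|v\|\le P$. To find such a coefficient, interpolate at $x=j2^{-M}$ for $j=0,\dots,P'$, where $P\le P'=O(M)$. At these nodes $|x|\Gamma P\le2^{-M/2}$, so the Taylor remainder of order $P'$ is at most $\Gamma2^{-MP'/2}$. The Lagrange polynomials for the nodes $0,\dots,P'$ have coefficients at most $(P'+1)2^{P'}$. Values of $F$ with error $\epsilon$ therefore give the coefficient with error
\[
2^{MP+O(P')}\big(\epsilon+\Gamma2^{-MP'/2}\big).
\]
Since $MP=O(\log n)$, suitable $P'=O(M)$ and $\epsilon=1/\poly(n)$ make this smaller than any given inverse polynomial.

Each segment uses $2^{O(M)}$ evaluations of $F$ and $2^{O(M)}$ operations on vectors of length $O(Nd)$. Numbers with $\polylog(n)$ bits suffice throughout. Summing over the segments proves the lemma.
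\end{proof}

\subsection{Almost Quadratic Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Lemma~\ref{lem:comp}, it suffices to evaluate $F$ once, to error $1/\poly(n)$, in time $n^{2+o(1)}$. We use the polynomial method of~\cite{as23}. Let $\beta\ge1$ bound the logits, so that $w:=\log n/\beta\to\infty$. For a constant $C\ge1$, put $g:=\lceil C\log n/\log w\rceil$. On $[-\beta,\beta]$, the Taylor polynomial of $\exp$ of degree $g-1$ has relative error at most
\[
e^{2\beta}(e\beta/g)^g\le n^{o(1)}w^{-g/2}\le n^{o(1)-C/2}.
\]
This changes an attention branch by at most $n^{o(1)-C/2}$. The truncated field has at most $\binom{D+g}g\le(O(\log w))^g=n^{o(1)}$ monomials. We compute their coefficients in one pass over the tokens, and evaluate at all queries in a second pass. This takes time $Nn^{o(1)}$, as do the other sublayers. By the proof of Lemma~\ref{lem:reg}, later sublayers amplify errors by at most $\polylog(n)$. Taking $C$ large gives the required accuracy.
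\end{proof}

\end{document}
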